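# The smallest and the largest solutions to the Gaussian polynomial complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large the solutions of the polynomial complementarity problem (PCP) are when the tensors have independent standard normal entries, the order $m$ is fixed and the dimension $n$ tends to infinity. If $m\ge2$ and $\mathbf q$ is a fixed positive multiple of the all-ones vector, then with high probability the smallest nonzero solution has maximum norm of order $n^{-1/2}$, which matches a new lower bound. For an $R_0$ leading tensor we give an upper bound that is never worse than the bound of He et al. [J. Ind. Manag. Optim. 22 (2026) 2683–2696]. If $m\ge4$ and $\mathbf q$ is deterministic with $\|\mathbf q\|_\infty\le n$, then with high probability this bound is attained up to a polynomial factor, and the largest solution is exponentially large in $n$. The exponential rate is within $O(0.8^m)$ of $\log\frac{1+\sqrt{m-1}}2$. For $m=2$ all solutions are polynomially bounded with high probability. Whether the largest solution is exponentially large for $m=3$ remains open.

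**Keywords:** polynomial complementarity problem; lower bounds; upper bounds; $R_0$-tensor; random tensor

**Mathematics Subject Classification:** 90C33, 60G15

## 1. Introduction

Let $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$ be a tuple of real $n$-dimensional tensors, where $\mathcal A_h$ has order $m-h+1$, and let $\mathbf q\in\mathbb R^n$. The polynomial complementarity problem PCP$(\Theta,\mathbf q)$ asks for $\mathbf x\in\mathbb R^n$ with
$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0 .$$
It is due to Gowda [2], and it contains the linear complementarity problem ($m=2$) and the tensor complementarity problem [3]. We write $\rho_{\min}$ for the infimum of $\|\mathbf x\|_\infty$ over the nonzero solutions, and $\rho_{\max}$ for the supremum over all solutions.

Bounds for these quantities under structural assumptions were found in [4–7]. Xu, Ni and Zhang [8] bounded $\rho_{\max}$ for every $R_0$-tensor $\mathcal A_1$, using a constant $\pi(\mathcal A_1)$ from [9]. He, Wu, Luo and Zeng [1] improved this to a bound $\kappa_2$, and gave a lower bound $\omega_1$ for $\rho_{\min}$ when $\mathbf q>\mathbf 0$. They also showed that, among all tuples representing the same map $F$, the partially symmetric one gives the best values of $\omega_1$ and $\kappa_2$.

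That optimality compares a bound with other values of the same formula. It does not compare the bound with the solutions. This leads to the question: *how large are $\rho_{\min}$ and $\rho_{\max}$ for a typical PCP, and can a priori bounds reach them?*

We introduce a lower bound $\omega_2$ and an upper bound $\kappa_3\le\kappa_2$. For tuples with independent standard normal entries and fixed $m$, we prove that the following hold with probability tending to one as $n\to\infty$.

1. If $m\ge2$ and $\mathbf q=q_0(1,\dots,1)^\top$ with $q_0>0$ fixed, then $cn^{-1/2}\le\omega_2\le\rho_{\min}\le Cn^{-1/2}$. In comparison, $\omega_1$ has order $n^{-(m-1)}$.
2. If $m\ge2$ and $\|\mathbf q\|_\infty\le n$, then $\rho_{\max}\le\kappa_3\le n^C\beta^n$, where $\beta=(1+\sqrt{m-1})/2$.
3. If $m\ge4$ and $\mathbf q$ is deterministic with $\|\mathbf q\|_\infty\le n$, then $\rho_{\max}\ge n^{-C}\kappa_3$ and $\rho_{\max}\ge e^{c_mn}$. Here $c_m>0.168$, and $c_m=\log\beta-O(0.8^m)$ as $m\to\infty$.

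Since $\beta=1$ for $m=2$, the linear problem differs sharply from the problems of order at least four.

The closest probabilistic results concern other quantities. Tail bounds for condition numbers of random real polynomial systems appear in [10, 11]. Wschebor [12] and Subag [13] used second moments to show that the number of zeros on the whole sphere concentrates. In the nonnegative orthant two typical points have positive correlation, which obstructs that method. For related equilibrium problems, expected numbers of solutions are computed in [14, 15], and typical numbers are predicted by the replica method in [16, 17].

Our main tool, Theorem 3.1, needs second moments only for strongly correlated pairs and allows extremely thin equality constraints. We add the constraints one at a time, as in Talagrand's work on the perceptron [18]; a sequential filtering argument that tracks exceptional pairs also appears in [19]. The spectral truncation in Lemma 3.1 is in the spirit of weak regularity [20], and the weighting of inequalities in Section 6 follows an idea of Achlioptas and Peres [21].

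Section 2 collects notation and known facts, and Section 3 proves Theorem 3.1. Statements 1, 2 and 3 are proved in Sections 4, 5 and 6, respectively. Section 7 concludes.

## 2. Preliminaries

Throughout, $d=m-1$ and $\beta=(1+\sqrt d)/2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $t_+=\max\{t,0\}$, and $\|\mathbf q\|_{\min}=\min_iq_i$. A subscript $S\subset[n]$ denotes restriction to the coordinates in $S$. We put $\rho_{\max}=0$ if there is no solution.

**Definition 2.1.** [3] A tensor $\mathcal A$ of order $m$ is an *$R_0$-tensor* if $\mathbf x\ge\mathbf 0$, $\mathcal A\mathbf x^d\ge\mathbf 0$ and $\mathbf x^\top\mathcal A\mathbf x^d=0$ imply $\mathbf x=\mathbf 0$.

Let $\iota$ be the least $h\ge2$ with $\mathcal A_h\ne\mathcal O$, and let $\iota=m$ if there is none. Put
$$\pi(\mathcal A_1)=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_\infty=1}\max\Big\{\max_ix_i(\mathcal A_1\mathbf x^d)_i,\ \|(-\mathcal A_1\mathbf x^d)_+\|_\infty\Big\},$$
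$$\Upsilon=\max_{i\in[n]}\ \max_{\pm}\Big\{\sum_{h=2}^{m-1}\sum_{i_2,\dots,i_{m-h+1}}(\pm a_{ii_2\dots i_{m-h+1}})_++(\pm q_i)_+\Big\}.$$

**Theorem 2.1.** [1, Theorem 4.1] *If $\mathcal A_1$ is an $R_0$-tensor and $\iota<m$, then*
$$\rho_{\max}\le\kappa_2:=\max_{j\in\{\iota,m\}}\big(\Upsilon/\pi(\mathcal A_1)\big)^{1/(j-1)}.$$

We use the lower bound $\omega_1$ of [1, Theorem 3.1] only for comparison. It equals
$$\|\mathbf q\|_{\min}\Big/\max_i\sum_{h=1}^{m-1}\sum_{i_2,\dots,i_{m-h+1}}(-a_{ii_2\dots i_{m-h+1}})_+\tag{2.1}$$
whenever this quotient is less than $1$ and each row of $\mathcal A_{m-1}$ has a negative entry.

**Definition 2.2.** The tuple $\Theta$ is *Gaussian* if all entries of all its tensors are independent standard normal variables. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with $m$ fixed.

In probabilistic statements $n$ is large, and $c,C$ are positive constants independent of $n$ that may change from line to line. Let $\mathcal E$ be the event that all entries of $\Theta$ have absolute value at most $n$. It holds w.h.p. On $\mathcal E$, the maps $\mathcal A_h\mathbf x^{m-h}$ and their first two derivatives are bounded by $n^{O(1)}$ on any ball of fixed radius.

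Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For a bounded function $W$ and $0\le s\le1$, put $P_sW(z)=\mathbb EW(sz+\sqrt{1-s^2}\,\zeta)$. Let $\mathfrak h_k$ be the orthonormal Hermite polynomials and $\widehat W(k)=\mathbb EW(\zeta)\mathfrak h_k(\zeta)$. If $X,X'$ are jointly normal and standard, with correlation $\xi$, then
$$\mathbb EW(X)W'(X')=\sum_k\widehat W(k)\widehat{W'}(k)\xi^k.\tag{2.2}$$
Their joint density at $(z,z')$, divided by $\varphi(z)\varphi(z')$, is
$$\frac1{\sqrt{1-\xi^2}}\exp\Big(\frac{\xi(z^2+z'^2)}{2(1+\xi)}-\frac{\xi(z-z')^2}{2(1-\xi^2)}\Big).\tag{2.3}$$
Also,
$$\mathbb P(X\ge0,\ X'\ge0)=T(\xi)/4,\qquad T(\xi):=1+\tfrac2\pi\arcsin\xi.\tag{2.4}$$
We use Cramér's inequality $|\mathfrak h_k(z)|\le2e^{z^2/4}$ and Pólya's inequality $4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}$; see [22, §§22.14 and 26.2].

**Lemma 2.1.** (Cartan's estimate [23, Lecture 11]) *Let $f$ be analytic on $|z|\le2eR$ with $|f(0)|=1$, let $M$ be its maximum modulus there, and let $\eta>0$ be small. Then $\log|f(z)|\ge-\log(15e^3/\eta)\log M$ on $|z|\le R$, outside discs whose radii sum to at most $\eta R$.*

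**Lemma 2.2.** *Let $\Psi$ be a continuous map and $\mathcal L$ an invertible linear map between two Euclidean spaces. If $\|\Psi(\mathcal L^{-1}\mathbf z)-\mathbf z\|\le\varepsilon$ whenever $\|\mathbf z\|\le\varepsilon$, then $\Psi(\mathcal L^{-1}\mathbf z)=\mathbf 0$ for some such $\mathbf z$.*

*Proof.* Apply Brouwer's theorem to $\mathbf z\mapsto\mathbf z-\Psi(\mathcal L^{-1}\mathbf z)$. □

## 3. Existence of approximate solutions under Gaussian constraints

We regard each row of the PCP as a random nonnegative weight on a space of candidate solutions. The aim of this section is to show that the product of the weights keeps a substantial integral.

**Definition 3.1.** Let $K\ge2$ and $0\le\xi\le1-2/K$. A bounded function $W\ge0$ is *$(\xi,K)$-admissible* if
$$\mathbb EW(\zeta)e^{\zeta^2/4}\le K\qquad\text{and}\qquad\mathbb E\log P_sW(\zeta)\ge0\quad\text{for }0\le s^2\le\xi+1/K .$$
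A *$(\xi,K)$-constraint* on a measurable space $\Omega$ is a bounded, jointly measurable random function $w(p)=W_p(\langle\mathbf g,\mathbf v_p\rangle)$ such that:

- $\mathbf g$ is a standard Gaussian vector in a Euclidean space, and each $W_p$ is $(\xi,K)$-admissible;
- the $\mathbf v_p$ are unit vectors with $\langle\mathbf v_p,\mathbf v_{p'}\rangle\ge0$;
- some unit vector $\mathbf v_0$ satisfies $\langle\mathbf v_0,\mathbf v_p\rangle\ge1/K$ for all $p$.

We put $\Gamma(p,p')=\mathbb Ew(p)w(p')$ and $\mathcal N=\{(p,p'):\langle\mathbf v_p,\mathbf v_{p'}\rangle>\xi\}$.

An admissible function satisfies $|\widehat W(k)|\le2K$ and, by taking $s=0$, $\mathbb EW(\zeta)\ge1$. No estimate in this section depends on $\sup W$.

**Lemma 3.1.** *Let $w$ be a $(\xi,K)$-constraint, $\mu$ a probability measure on $\Omega$, and $R=\int w\,d\mu$. Suppose that $\iint_{\mathcal N}(1+\Gamma)\,d\mu\,d\mu\le\eta<1$. Then, with $c,C$ depending only on $K$:*

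*(i) $\mathbb ER^2\le C$;*

*(ii) $\mathbb P(R\le e^{-t})\le Ce^{-c\sqrt t}$ for $0\le t\le c\log(1/\eta)$;*

*(iii) for each $\tau>0$ there is $\eta_0(\tau,K)>0$ such that $\mathbb E\log(R+\tau)\ge-\tau$ if $\eta\le\eta_0$.*

*Proof.* Put $\theta=1-1/K$. By (2.2), $\Gamma\le4K^3$ outside $\mathcal N$, which gives (i).

(ii) We may assume that $t$ is large. The component of $R=R(\mathbf g)$ in the $k$th Wiener chaos is
$$R_k=\int\widehat W_p(k)\,\mathfrak h_k(\langle\mathbf g,\mathbf v_p\rangle)\,d\mu,\qquad\text{and}\qquad \mathbb ER_k^2\le4K^2(\theta^k+\eta).$$
Let $N=\lceil4t/\log(1/\theta)\rceil$ and $f=\sum_{k\le N}R_k$. The restriction on $t$ gives $\eta\le\theta^N$. Splitting the double integral into $\mathcal N$ and its complement, we obtain
$$\mathbb ER_k^2\le C\theta^k\quad(k\le N),\qquad\mathbb E(R-f)^2\le C\theta^N+CN\eta\le Ce^{-3t}.\tag{3.1}$$
For every function $Y\ge0$ and real $z$, a change of measure and the Cauchy–Schwarz inequality give
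$$\mathbb EY(\mathbf g+z\mathbf v_0)\le e^{z^2/2}\big(\mathbb EY(\mathbf g)^2\big)^{1/2}.\tag{3.2}$$

Put $a=t^{1/4}$ and $f_{\mathbf g}(z)=f(\mathbf g+z\mathbf v_0)$, a polynomial in $z\in\mathbb C$. On the $k$th chaos, $j$ differentiations along $\mathbf v_0$ multiply the $L^2$ norm by at most $k^{j/2}$. Taylor's formula therefore yields
$$\mathbb E\max_{|z|\le12a}|f_{\mathbf g}(z)|\le C\sum_k\theta^{k/2}e^{12a\sqrt k}\le e^{Ca^2}.$$
By Markov's inequality, the maximum is at most $e^{Ca^2}$ outside an event of probability $e^{-a^2}$.

Admissibility gives $\int_{|y|\le a/(2K)}W_p(y)\,dy\ge1/2$. Hence
$$\int_{-a}^aW_p(\langle\mathbf g+z\mathbf v_0,\mathbf v_p\rangle)\,dz\ge\tfrac12\qquad\text{whenever }|\langle\mathbf g,\mathbf v_p\rangle|\le a/(2K).$$
Outside an event of probability $Ce^{-ca^2}$, such $p$ have $\mu$-measure at least $1/2$, so that $\int_{-a}^aR(\mathbf g+z\mathbf v_0)\,dz\ge1/4$. By (3.1) and (3.2), the corresponding integral of $|R-f|$ is at most $1/8$ outside an event of probability $Ce^{-t}$. Then $|f_{\mathbf g}(z_0)|\ge1/(16a)$ for some $z_0\in[-a,a]$.

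Apply Lemma 2.1 to $f_{\mathbf g}(z_0+\cdot)/f_{\mathbf g}(z_0)$, with radius $2a$ and parameter $e^{-c\sqrt t}$ for a small $c$. Since $\log M\le C\sqrt t$, we get $|f_{\mathbf g}(z)|>2e^{-t}$ for all $z\in[0,1]$ outside a set of length $4ae^{-c\sqrt t}$. For each $z\in[0,1]$, (3.1) and (3.2) also give $\mathbb P(|R-f|(\mathbf g+z\mathbf v_0)>e^{-t})\le Ce^{-t/2}$. By Fubini's theorem, some $z\in[0,1]$ satisfies
$$\mathbb P\big(R(\mathbf g+z\mathbf v_0)\le e^{-t}\big)\le Ce^{-c\sqrt t}.$$
Shifting back by (3.2) proves (ii).

(iii) Let $\lambda>0$. The matrix $\int\mathbf v_p\mathbf v_p^\top d\mu$ has trace $1$. Let $\Pi$ be the projection onto its eigenspaces with eigenvalues at least $\lambda$. Then $\operatorname{rank}\Pi\le1/\lambda$ and
$$\iint\big(\langle\mathbf v_p,\mathbf v_{p'}\rangle-\langle\Pi\mathbf v_p,\Pi\mathbf v_{p'}\rangle\big)^2d\mu\,d\mu\le\lambda,\tag{3.3}$$
because the left side is the sum of the squares of the other eigenvalues.

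Put $\gamma=1/(8K)$, $s_p=\|\Pi\mathbf v_p\|$ and $B=\{p:s_p>\sqrt\xi+2\gamma\}$. Split $B$ into at most $C^{1/\lambda}$ cells, on each of which $\Pi\mathbf v_p$ varies by at most $\gamma$. The mean of $\mathbf v_p$ over a cell $B'$ of positive measure has norm at least $\sqrt\xi+\gamma$. So the mean of $\langle\mathbf v_p,\mathbf v_{p'}\rangle$ over $B'\times B'$ is at least $\xi+\gamma^2$, which forces $\gamma^2\mu(B')^2\le\eta$. Thus $\mu(B)\le C(\lambda,K)\sqrt\eta$.

Outside $B$ we have $s_p^2\le\xi+1/K\le\theta$. Let
$$R'=\int_{B^c}w\,d\mu,\qquad R''=\mathbb E[R'\mid\Pi\mathbf g]=\int_{B^c}P_{s_p}W_p(\zeta_p)\,d\mu,$$
where each $\zeta_p$ is standard normal. Jensen's inequality and admissibility give $\mathbb E\log R''\ge\log\mu(B^c)$.

Next, $\mathbb E(R'-R'')^2=\mathbb ER'^2-\mathbb ER''^2$. This is the double integral of the difference between the values of the series (2.2) at $\langle\mathbf v_p,\mathbf v_{p'}\rangle$ and at $\langle\Pi\mathbf v_p,\Pi\mathbf v_{p'}\rangle$. The series is nonnegative, so $\mathcal N$ contributes at most $\eta$. It is $C$-Lipschitz on $[-\theta,\theta]$, so by (3.3) the other pairs contribute at most $C\sqrt\lambda$. Since $R\ge R'$,
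$$\mathbb E\log(R+\tau)\ge\log\mu(B^c)-\tau^{-1}(\eta+C\sqrt\lambda)^{1/2}.$$
Choose first $\lambda$ and then $\eta_0$ small. □

**Theorem 3.1.** *Fix $K$ and $\gamma>0$. For each $n$, let $(\Omega,\mu)$ be a probability space and let $w_1,\dots,w_n$ be independent, where $w_j$ is a $(\xi_j,K)$-constraint with associated $\Gamma_j$ and $\mathcal N_j$. Suppose that*
$$\iint_{\mathcal N_j}\prod_{i\le j}\max\{1,\Gamma_i\}\,d\mu\,d\mu\le e^{-\gamma n}\qquad\text{for all }j\in[n].\tag{3.4}$$
*Then w.h.p. $\int\prod_{i\le n}w_i\,d\mu\ge e^{-\gamma n/8}$.*

*Proof.* Put
$$Z_j=\int\prod_{i\le j}w_i\,d\mu,\qquad Y_j=\iint_{\mathcal N_j}(1+\Gamma_j)\prod_{i<j}w_i(p)w_i(p')\,d\mu\,d\mu .$$
By (3.4) and Markov's inequality, w.h.p. $Y_j\le e^{-\gamma n/2}$ for all $j$.

Call step $j$ *regular* if $Y_j\le e^{-\gamma n/2}$ and $Z_{j-1}\ge e^{-\gamma n/8}$. This depends only on $w_1,\dots,w_{j-1}$. At a regular step, Lemma 3.1 applies conditionally to the measure $Z_{j-1}^{-1}\prod_{i<j}w_i\,d\mu$, with $R=Z_j/Z_{j-1}$ and $\eta=e^{-\gamma n/4}$.

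Let $\Delta_j=\max\{\log R,-\sqrt n\}$ at regular steps, and $\Delta_j=0$ otherwise. By (ii), w.h.p. the truncation is never active. By (i) and (ii), the conditional second moments of the $\Delta_j$ are bounded. At a regular step,
$$\Delta_j\ge\log(R+\tau)-\log(1+\tau e^{-\Delta_j}).$$
By (ii), the conditional mean of the last term tends to $0$ as $\tau\to0$, uniformly in $n$. By (iii), the conditional means of the $\Delta_j$ are therefore at least $-o(1)$, uniformly in $j$.

The maximal inequality for martingales now shows that w.h.p. $\sum_{i\le j}\Delta_i\ge-\gamma n/8$ for all $j$. By induction, every step is regular and $Z_n\ge e^{-\gamma n/8}$. □

We shall use the following weights, where $0<\varepsilon\le1$ and $b\in\{0,1\}$:
$$U_{z_0}(z)=\frac{\mathbb 1\{|z-z_0|\le\varepsilon\}}{2\varepsilon\varphi(z)},\qquad V_b(z)=2\sqrt{1+b}\,e^{-bz^2/2}\,\mathbb 1\{z\ge0\}.$$
Both have mean $1$. Define the increasing functions
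$$\ell(\xi)=\frac{\log(1-\xi)}2+\frac{\xi}{2(1-\xi)},\qquad\ell_b(\xi)=\ell\Big(\frac{b\xi}{1+b}\Big)+\frac{\xi}{\pi(1-\xi)(1+b-b\xi)}.$$

**Lemma 3.2.** *Let $s^2\le\xi<1$. Then*
$$-\mathbb E\log P_sU_{z_0}(\zeta)\le\ell(\xi)+\frac{(|z_0|+\varepsilon)^2\xi}{2(1-\xi)},\qquad-\mathbb E\log P_sV_b(\zeta)\le\ell_b(\xi).$$
*If $\lambda\ge1$ and $s\le1/2$, then $-\mathbb E\log P_s\mathbb 1_{[-\lambda,\infty)}(\zeta)\le C\Phi(-\lambda)$ with an absolute constant $C$.*

*Proof.* We may take $s^2=\xi$. The value $P_sU_{z_0}(\zeta)$ is the average, over $|z-z_0|\le\varepsilon$, of the $N(s\zeta,1-\xi)$ density at $z$ divided by $\varphi(z)$. The logarithm of this ratio has mean $-\ell(\xi)-z^2\xi/(2(1-\xi))$. Jensen's inequality gives the first bound.

With $D=1+b-b\xi$, completing the square gives
$$P_sV_b(\zeta)=\sqrt{\frac{1+b}D}\;e^{-b\xi\zeta^2/(2D)}\cdot2\Phi\Big(\frac{s\zeta}{\sqrt{(1-\xi)D}}\Big).$$
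The second bound follows from the symmetry of $\zeta$ and Pólya's inequality.

In the last case the smoothed function is $\Phi(Y)$, where $Y=(\lambda+s\zeta)/\sqrt{1-s^2}$ and $\mathbb E\Phi(-Y)=\Phi(-\lambda)$. If $Y\ge0$, then $-\log\Phi(Y)\le2\Phi(-Y)$. If $Y<0$, then $\zeta<-2\lambda$ and $-\log\Phi(Y)\le C(1+\zeta^2)$. Both cases contribute at most $C\Phi(-\lambda)$. □

## 4. Lower bound for the nonzero solutions with $\mathbf q\in\mathbb R^n_{++}$

Put $\|\mathcal A_h\|=\max_{\|\mathbf u\|=1}\|\mathcal A_h\mathbf u^{m-h}\|$, and assume that these numbers are not all zero.

**Theorem 4.1.** *Let $\mathbf q>\mathbf 0$, and let $\omega_2$ be the positive root $t$ of*
$$\sum_{h=1}^{m-1}\|\mathcal A_h\|\,n^{(m-h-1)/2}\,t^{m-h}=\|\mathbf q\|_{\min}.$$
*Then $\rho_{\min}\ge\omega_2$.*

*Proof.* Let $\mathbf x$ be a solution whose support $S$ has size $k\ge1$. Since $F_S(\mathbf x)=\mathbf 0$,
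$$\sqrt k\,\|\mathbf q\|_{\min}\le\sum_h\|\mathcal A_h\|\big(\sqrt k\,\|\mathbf x\|_\infty\big)^{m-h}.$$
Divide by $\sqrt k$ and use $k\le n$. □

For a Gaussian tuple this bound has the right order.

**Theorem 4.2.** *Let $m\ge2$, let $\Theta$ be Gaussian, and let $\mathbf q=q_0\mathbf 1$ with $q_0>0$ fixed. There are $c,C>0$, depending only on $m$ and $q_0$, such that w.h.p.*
$$cn^{-1/2}\le\omega_2\le\rho_{\min}\le Cn^{-1/2}.$$

*Proof.* W.h.p. $\|\mathcal A_h\|\le C\sqrt n$ for all $h$, by the standard bound for Gaussian tensors of fixed order [24]. Then $q_0\le C\sum_h(\sqrt n\,\omega_2)^{m-h}$, which gives the first inequality.

It remains to construct a small solution. In Steps 1 and 2 the constants $C,C_0,C_1$ are absolute, and $\lambda$ is a large constant chosen after them.

*Step 1: the constraints.* Put $\Xi(t)=t+\dots+t^d$ and $\lambda(\mathbf x)=q_0\,\Xi(\|\mathbf x\|^2)^{-1/2}$. Then
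$$F_i(\mathbf x)=\Xi(\|\mathbf x\|^2)^{1/2}\big(X_i(\mathbf x)+\lambda(\mathbf x)\big),\qquad X_i(\mathbf x)=\langle\mathbf g_i,\mathbf v_{\mathbf x}\rangle .$$
Here $\mathbf g_i$ collects the entries of $\Theta$ with first index $i$, and $\mathbf v_{\mathbf x}$ is the unit vector proportional to $(\mathbf x^{\otimes d},\dots,\mathbf x)$.

Let $N=\lceil1/\Phi(-\lambda)\rceil\ge\lambda e^{\lambda^2/2}$ and $k=\lfloor n/N\rfloor$. Form $k$ consecutive blocks of $N$ indices, and let $S$ consist of one index from each block, chosen uniformly and independently. Leftover indices are counted with block $k$ but never chosen.

Define $a>0$ by $q_0\Xi(7a^2/3)^{-1/2}=\lambda$. Take the $x_i$, $i\in S$, independent and uniform on $[a/\sqrt k,2a/\sqrt k]$, and put $x_i=0$ otherwise. Let $\mu$ be the law of $\mathbf x$ conditioned on $|\lambda(\mathbf x)-\lambda|\le1/\lambda$. This event has probability tending to $1$, so the conditioning changes upper bounds by a bounded factor only.

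Let $\varepsilon=e^{-n^2}$ and $\theta_l=C_0\lambda^{-2}e^{512\,l/k}$. For $i$ in block $l$, put $\xi_i=\theta_l$ and
$$w_i(\mathbf x)=\begin{cases}e^{\lambda^2\theta_l}\,U_{-\lambda(\mathbf x)}(X_i(\mathbf x)),&i\in S,\\ e^{C_1/N}\,\mathbb 1\{X_i(\mathbf x)\ge-\lambda(\mathbf x)\},&i\notin S.\end{cases}$$
For large $\lambda$ we have $\theta_l\le1/8$ and $\Phi(-\lambda(\mathbf x))\le C/N$. By Lemma 3.2, these are $(\xi_i,K)$-constraints for a suitable $C_1$ and some $K$ independent of $n$. One may take $\mathbf v_0=(0,\dots,0,\mathbf 1/\sqrt n)$.

*Step 2: verification of (3.4).* Take two points $\mathbf x,\mathbf x'$ with supports $S,S'$ and unit directions $\mathbf u,\mathbf u'$. Put $I=|S\cap S'|$, $\xi=\langle\mathbf v_{\mathbf x},\mathbf v_{\mathbf x'}\rangle$ and $y=\sqrt{1-\xi}$. Since $\Xi(rt)\le r\,\Xi(t)$ for $0\le r\le1$, the Cauchy–Schwarz inequality gives $\xi\le\mathbf u^\top\mathbf u'$. Hence
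$$\xi\le\frac{4I}k,\qquad y^2\ge\frac{\|\mathbf u-\mathbf u'\|^2}2\ge\frac{k-I}{4k}.\tag{4.1}$$
Each value of $I$ has probability at most $2^kN^{-I}$.

Let $j$ lie in block $l$. The constant factors in the weights contribute at most
$$\exp\big(3C_1k+\lambda^2\theta_l(k/256+2)\big)\tag{4.2}$$
to the product in (3.4), because $\sum_{l'\le l}\theta_{l'}\le\theta_l(k/512+1)$. From now on these factors are removed from $\Gamma_i$. Then $\Gamma_i\le1$ unless $i\in S\cap S'$. We consider two cases.

(a) Suppose $I\le k/2$. Then $\xi\le7/8$ by (4.1). For $i\in S\cap S'$, (2.3) gives $\Gamma_i\le Ce^{7\lambda^2/15}\le Ne^{-\lambda^2/32}$. On $\mathcal N_j$ we have $I>k\theta_l/4$. These pairs therefore contribute at most
$$Ck2^k\exp\big(3C_1k-\lambda^2\theta_l(k/256-2)\big).$$
Since $\lambda^2\theta_l\ge C_0$, this is at most $e^{-k}$ if $C_0$ is large. Fix such a $C_0$. Then (4.2) is at most $C^k$.

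(b) Suppose $I>k/2$. Put $\Delta=\|\mathbf x-\mathbf x'\|/a$ and $D=|\lambda(\mathbf x)-\lambda(\mathbf x')|\le1$. Since $\Xi(t)/t$ is nondecreasing, $\big|\|\mathbf x\|-\|\mathbf x'\|\big|\le2aD$. With (4.1), this gives $\Delta\le3(y+D)$. For $i\in S\cap S'$, (2.3) yields
$$\Gamma_i\le\frac{Ce^{\lambda^2/2}}y\exp\Big(-\frac{\xi(D-2\varepsilon)_+^2}{4y^2}\Big)\le\frac{Ce^{\lambda^2/2}}{y+(D-2\varepsilon)_+};$$
for the last step, treat $\xi\ge1/2$ and $\xi<1/2$ separately. Also $\Gamma_i\le\sup U_{-\lambda(\mathbf x)}\le Ce^{\lambda^2/2}/\varepsilon$. Together these give $\Gamma_i\le Ce^{\lambda^2/2}/(\Delta+\varepsilon)$.

Given $S,S'$ and $\mathbf x$, the volume of an $I$-dimensional ball shows that $\mathbb P(\Delta\le t)\le(Ct)^I$. Summing over dyadic $t\ge\varepsilon$, we get $\mathbb E(\Delta+\varepsilon)^{-I}\le C^In^2$. Since $N\ge\lambda e^{\lambda^2/2}$, these pairs contribute at most $n^3C^k\lambda^{-k/2}\le e^{-k}$ for large $\lambda$.

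Thus (3.4) holds with $\gamma=1/(2N)$. By Theorem 3.1, w.h.p. $\int\prod_iw_i\,d\mu\ge e^{-n}$.

*Step 3: an exact solution.* Let $\mathcal L=\partial F_S/\partial\mathbf x_S$ at $\mathbf x$. Call $\mathbf x$ *bad* if $|\det\mathcal L|\le\varepsilon^{1/4}$, or if $F_i(\mathbf x)\le\varepsilon^{1/4}$ for some $i\notin S$.

Fix $\mathbf x$, condition on a value of $F(\mathbf x)$ with positive weight, and use an orthonormal basis of $\mathbb R^S$ that begins with $\mathbf u$. The entries of the first column of $\mathcal L$ are normal with means
$$\Xi'(\|\mathbf x\|^2)\,\|\mathbf x\|\,(F_i(\mathbf x)-q_0)/\Xi(\|\mathbf x\|^2),$$
which are bounded away from $0$. The other entries are independent centered normal variables of variance $\Xi'(\|\mathbf x\|^2)\ge1$, independent of the first column. So $|\det\mathcal L|$ is at least the norm of the first column times a product of $k-1$ independent chi variables. The conditional mean of $|\det\mathcal L|^{-1/2}$ is therefore $e^{O(n)}$.

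Each $F_i(\mathbf x)$ also has a bounded density. It follows that
$$\mathbb E\int_{\rm bad}\prod_iw_i\,d\mu\le e^{O(n)}\varepsilon^{1/8}.$$
Hence w.h.p. some $\mathbf x$ of positive weight is not bad.

For this point and on $\mathcal E$, we have $\|F_S(\mathbf x)\|=O(\sqrt n\,\varepsilon)$ and $\|\mathcal L^{-1}\|\le n^{O(n)}\varepsilon^{-1/4}\le\varepsilon^{-1/3}$. Lemma 2.2 applies with radius $n\varepsilon$, since the Taylor remainder is at most $n^{O(1)}\varepsilon^{4/3}$. It gives a zero $\mathbf x^*\in\mathbb R^S$ of $F_S$ within distance $n\varepsilon^{2/3}$ of $\mathbf x$. The inequalities $x_i^*>0$ for $i\in S$ and $F_i(\mathbf x^*)>0$ for $i\notin S$ persist. So $\mathbf x^*$ is a nonzero solution, and $\|\mathbf x^*\|_\infty\le3a/\sqrt k=O(n^{-1/2})$. □

**Remark 4.1.** Under the assumptions of Theorem 4.2, (2.1) shows that w.h.p. $\omega_1$ has order $n^{-(m-1)}$. It underestimates $\rho_{\min}$ by a factor of order $n^{m-3/2}$.

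**Example 4.1.** Let $m=2$, $n=4$ and $\mathbf q=\mathbf 1$, and let $\mathcal A_1$ have diagonal entries $1$ and all other entries $-1$. Then $\|\mathcal A_1\|=2$, so $\omega_1=1/3$ and $\omega_2=1/2$. The solution $\frac12\mathbf 1$ attains $\omega_2$.

## 5. Improved upper bound for the solution set with $\delta(\mathcal A_1)$

The factor $x_i$ in the definition of $\pi(\mathcal A_1)$ can be replaced by the indicator of the support. Define
$$\delta(\mathcal A_1)=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_\infty=1}\max\Big\{\max_{i:\,x_i>0}(\mathcal A_1\mathbf x^d)_i,\ \|(-\mathcal A_1\mathbf x^d)_+\|_\infty\Big\}.$$
The minimum exists by lower semicontinuity. Hence $\delta(\mathcal A_1)>0$ exactly for $R_0$-tensors. Clearly $\delta(\mathcal A_1)\ge\pi(\mathcal A_1)$.

**Theorem 5.1.** *If $\mathcal A_1$ is an $R_0$-tensor and $\mathbf q\in\mathbb R^n$, then*
$$\rho_{\max}\le\kappa_3:=\max_{j\in\{\iota,m\}}\big(\Upsilon/\delta(\mathcal A_1)\big)^{1/(j-1)}\le\kappa_2 .$$

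*Proof.* We follow the argument of [1, Theorem 4.1]. Let $\mathbf x$ be a solution with $t=\|\mathbf x\|_\infty>0$. Each coordinate of $F(\mathbf x)-\mathcal A_1\mathbf x^d$ has absolute value at most $\Upsilon\max\{1,t^{m-\iota}\}$. Since $F(\mathbf x)$ is nonnegative and vanishes on the support of $\mathbf x$, we get $\delta(\mathcal A_1)\,t^{m-1}\le\Upsilon\max\{1,t^{m-\iota}\}$. □

**Example 5.1.** Let $m=3$, $n=2$, $0<\tau<1$ and $\mathbf q=\mathbf 0$. Let $\mathcal A_2$ be the identity matrix and
$$\mathcal A_1\mathbf x^2=(x_1x_2-\tau x_1^2,\ \tau x_1^2+x_2^2)^\top.$$
Then $\delta(\mathcal A_1)=\tau$, while the point $(1,\tau)^\top$ shows that $\pi(\mathcal A_1)\le2\tau^2$. Thus $\kappa_2\ge1/(2\tau^2)$, whereas $\kappa_3=1/\tau$ is attained by the solution $(1/\tau,0)^\top$.

For Gaussian tensors the Euclidean normalization is more convenient. Put $G(\mathbf u)=\mathcal A_1\mathbf u^d$. For nonempty $S\subset[n]$, let $\mathbb S_S$ be the unit sphere of $\mathbb R^S\subset\mathbb R^n$. We call $(S,\mathbf u)$ an *$\varepsilon$-solution* if
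$$\mathbf u\in\mathbb S_S,\qquad\mathbf u\ge\mathbf 0,\qquad\|G_S(\mathbf u)\|\le\varepsilon,\qquad G_j(\mathbf u)\ge-\varepsilon\quad(j\notin S).$$
Let $\bar\delta$ be the least $\varepsilon$ for which one exists. By homogeneity,
$$n^{-1/2}\bar\delta\le\delta(\mathcal A_1)\le n^{d/2}\bar\delta.\tag{5.1}$$

For $|S|=k$, let $J(\mathbf u)$ be the $k\times(k-1)$ derivative of $G_S$ along $\mathbb S_S$. Let $\sigma(\mathbf u)$ be the minimum of $1$ and the singular values of $J(\mathbf u)$. Put
$$\nu(\mathbf u)=\min\big\{\sigma(\mathbf u),\ |u_i|\ (i\in S),\ |G_j(\mathbf u)|\ (j\notin S)\big\}.$$

**Lemma 5.1.** *Let $m\ge2$ and let $\Theta$ be Gaussian. There is $C=C(m)$ such that, for $0<\varepsilon\le n^{-C}$ and $M\ge1$:*

*(i) $\mathbb P(\mathcal E\text{ holds and }\bar\delta\le\varepsilon)\le n^C\beta^n\varepsilon$;*

*(ii) $\mathbb P(\mathcal E\text{ holds and some }\varepsilon\text{-solution has }\sigma\nu\le M\varepsilon)\le n^CM\beta^n\varepsilon^2$.*

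*Proof.* On $\mathcal E$, some $L=n^{O(1)}\ge1$ bounds the first two derivatives of $G$ on the ball of radius $2$. We enlarge $L$ so that $\nu$ and the singular values of $J$ are $L$-Lipschitz on each $\mathbb S_S$. Put
$$\tau=n^2\sqrt{L\varepsilon}\le n^{-3},\qquad D(\mathbf u)=\det\big(J(\mathbf u)^\top J(\mathbf u)+\tau^2\mathrm{Id}\big)^{1/2}.$$
Let $b_k$ be the volume of the unit ball of $\mathbb R^k$.

(i) Let $(S,\mathbf u)$ be an $\varepsilon$-solution. The ellipsoid of tangent vectors $\mathbf v$ with $\|J(\mathbf u)\mathbf v\|^2+\tau^2\|\mathbf v\|^2\le(n\varepsilon)^2$ has volume $b_{k-1}(n\varepsilon)^{k-1}/D(\mathbf u)$. On it, $L\|\mathbf v\|^2\le\varepsilon$ and $L\|\mathbf v\|\le\tau/n^3$. So $\mathbf u'=(\mathbf u+\mathbf v)/\|\mathbf u+\mathbf v\|$ satisfies $D(\mathbf u')\ge D(\mathbf u)/2$ and
$$\|G_S(\mathbf u')\|\le(n+2)\varepsilon,\quad u_i'\ge-\tau\ (i\in S),\quad G_j(\mathbf u')\ge-\tau\ (j\notin S),\quad\|J(\mathbf u')\|\le L.\tag{5.2}$$
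The map $\mathbf v\mapsto\mathbf u'$ has Jacobian at least $1/2$. Let $Y_S$ be the integral of $D$ over the part of $\mathbb S_S$ where (5.2) holds. We have shown that an $\varepsilon$-solution with this $S$ forces
$$Y_S\ge b_{k-1}(n\varepsilon)^{k-1}/4.\tag{5.3}$$

At a fixed point of the sphere, $G$ is a standard Gaussian vector, and $J$ is independent of $G$ with independent $N(0,d)$ entries. Expanding in principal minors gives $\mathbb ED^2\le d^kk!(1+\tau^2)^k$. The conditions $u_i'\ge-\tau$ hold on a fraction at most $C2^{-k}$ of the sphere, as one sees by normalizing a Gaussian vector. Therefore
$$\mathbb EY_S\le C2^{-n}\,|\mathbb S_S|\,(2\pi)^{-k/2}\,b_k(n\varepsilon)^k\sqrt{d^kk!}.$$
By Stirling's formula, $|\mathbb S_S|(2\pi)^{-k/2}\sqrt{k!}\le Ck$. Also $b_k\le2b_{k-1}$. So (5.3) has probability at most $Cn^2\varepsilon\,d^{k/2}2^{-n}$. Now use $\sum_k\binom nkd^{k/2}2^{-n}=\beta^n$.

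(ii) Suppose also that $\sigma\nu\le M\varepsilon$ at $\mathbf u$. Since $\nu\le\sigma$ and $\sigma\|\mathbf v\|\le n\varepsilon$, we have
$$\sigma(\mathbf u')\nu(\mathbf u')\le t:=(M+3Ln)\varepsilon$$
throughout the ellipsoid. If $t\ge1$, then (ii) follows from (i). Otherwise we add the condition $\sigma\nu\le t$ to (5.2). It implies that $\sigma^2\le t$, or that some $|u_i'|$ with $i\in S$ or some $|G_j(\mathbf u')|$ with $j\notin S$ is at most $t/\sigma$.

Given $J$, each alternative of the second kind multiplies the preceding estimate by at most $n^{O(1)}t/\sigma$. For $u_i'$, this follows by conditioning on that coordinate. It therefore suffices to prove that, with both expectations restricted to $\|J\|\le L$,
$$\mathbb E[D/\sigma]\le n^{O(1)}\sqrt{d^kk!},\qquad\mathbb E[D\,\mathbb 1\{\sigma^2\le t\}]\le n^{O(1)}t\sqrt{d^kk!}.\tag{5.4}$$

Let $\Delta_i$ be the distance from column $i$ of $J$ to the span of the other columns, and let $D_i$ be $D$ computed without column $i$. Then $D\le2LD_i$ and $\mathbb ED_i\le C\sqrt{d^kk!}$. If $\sigma<1$, then $\sigma^{-2}\le\sum_i\Delta_i^{-2}$. Given the other columns, $\Delta_i/\sqrt d$ is the length of a planar standard Gaussian vector. Hence $\mathbb E\Delta_i^{-1}\le2$ and $\mathbb P(\Delta_i\le s)\le s^2$ conditionally, and (5.4) follows. □

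**Theorem 5.2.** *Let $m\ge2$, let $\Theta$ be Gaussian, and let $\|\mathbf q\|_\infty\le n$. Then w.h.p. $\mathcal A_1$ is an $R_0$-tensor and $\rho_{\max}\le\kappa_3\le n^C\beta^n$, where $C=C(m)$.*

*Proof.* By Lemma 5.1(i) and (5.1), w.h.p. $\delta(\mathcal A_1)\ge n^{-O(1)}\beta^{-n}$. On $\mathcal E$ we have $\Upsilon\le n^{O(1)}$. □

## 6. Attainability of the upper bound for Gaussian tensor tuples

We now prove that exponentially large solutions do occur.

**Theorem 6.1.** *Let $m\ge4$, let $\Theta$ be Gaussian, and let $\mathbf q\in\mathbb R^n$ be deterministic with $\|\mathbf q\|_\infty\le n$. Then w.h.p. PCP$(\Theta,\mathbf q)$ is solvable and*
$$n^{-C}\kappa_3\le\rho_{\max}\le\kappa_3,\qquad e^{c_mn}\le\rho_{\max}\le n^C\beta^n.$$
*Here $C$ and $c_m$ depend only on $m$, and*
$$c_m\ge\tfrac14\log\tfrac{3(m-1)}4-0.034,\qquad c_m=\log\beta-O(0.8^m)\quad\text{as }m\to\infty.\tag{6.1}$$

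The proof requires two lemmas. In this section $y=y(r)=\sqrt{1-r^2}$.

**Lemma 6.1.** *Let $|S|=|S'|=k$ and $|S\cap S'|=I$. Let $\mathbf u,\mathbf u'$ be independent and uniform on the nonnegative parts of $\mathbb S_S$ and $\mathbb S_{S'}$. Then, for $0\le r<1$ and with an absolute constant $C$,*
$$\mathbb P(\mathbf u^\top\mathbf u'\ge r)\le Cy^{2k-1}\big(T(r)/y\big)^I .$$

*Proof.* Let $a,a'$ be chi variables with $k$ degrees of freedom, independent of each other and of $\mathbf u,\mathbf u'$. The nonzero coordinates of $a\mathbf u$ and $a'\mathbf u'$ are independent copies of $|\zeta|$. By (2.4),
$$\big(T(r)/y\big)^I=\mathbb Ee^{raa'\mathbf u^\top\mathbf u'}\ge\mathbb P(\mathbf u^\top\mathbf u'\ge r)\;\mathbb Ee^{r^2aa'}.$$
Rescaling both variables by $y$ gives
$$\mathbb Ee^{r^2aa'}=y^{-2k}\,\mathbb Ee^{-r^2(a-a')^2/(2y^2)}\ge e^{-1/2}y^{-2k}\,\mathbb P(|a-a'|\le y).$$
Since $\operatorname{Var}a\le1$, some interval of length $4$ contains $a$ with probability at least $3/4$. Dividing it into pieces of length at most $y$ and using the Cauchy–Schwarz inequality, we get $\mathbb P(|a-a'|\le y)\ge cy$. □

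**Lemma 6.2.** *There are numbers $c_m$, $m\ge4$, satisfying (6.1) such that, for Gaussian $\Theta$ and every fixed $A$, w.h.p. $\bar\delta\le n^{-A}e^{-c_mn}$.*

*Proof.* *Step 1: the constraints.* Fix $\alpha\in(0,1)$, $b\in\{0,1\}$ and $0=s_0<s_1<\dots<s_N=1$. Fix also $r_l<1$ and $\xi_l<1$ with $0<r_l^d\le\xi_l$. Divide $[n]$ into consecutive segments ending at $\lfloor s_ln\rfloor$.

Put each index into $S$ independently with probability $\alpha$, conditioned on each segment of length $n'$ containing exactly $\lfloor\alpha n'\rfloor$ elements of $S$. Choose $\mathbf u$ uniformly on the nonnegative part of $\mathbb S_S$, conditioned on $\mathbf 1^\top\mathbf u\ge\sqrt{|S|}/2$. Let $\mu$ be the law of $(S,\mathbf u)$. The conditioning costs a factor $n^{O(1)}$ in upper bounds.

Let $\varepsilon=e^{-cn}$, and let $\gamma_0>0$ be arbitrarily small. For $i$ in segment $l$, put
$$w_i(S,\mathbf u)=\begin{cases}e^{\ell(\xi_l)+\gamma_0}\,U_0(G_i(\mathbf u)),&i\in S,\\ e^{\ell_b(\xi_l)+\gamma_0}\,V_b(G_i(\mathbf u)),&i\notin S.\end{cases}$$
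By Lemma 3.2 this is a $(\xi_l,K)$-constraint for some fixed $K$, with vectors $\mathbf u^{\otimes d}$ and $\mathbf v_0=(\mathbf 1/\sqrt n)^{\otimes d}$. If (3.4) holds, then w.h.p. some point has positive weight, and so $\bar\delta\le\sqrt n\,e^{-cn}$.

*Step 2: a criterion for (3.4).* Let $j$ lie in segment $l$. We extend the product in (3.4) to the end of this segment. The constant factors in the weights contribute at most $Ce^{n(L_l+2\gamma_0)}$, where
$$L_l=\sum_{l'\le l}(s_{l'}-s_{l'-1})\Lambda_{l'},\qquad\Lambda_l=2\alpha\,\ell(\xi_l)+2(1-\alpha)\,\ell_b(\xi_l).$$
Remove these factors, and put $r=\mathbf u^\top\mathbf u'$ and $\xi=r^d$. There are three kinds of rows.

- If $i\in S\cap S'$, then $\Gamma_i\le e^{\varepsilon^2}(1-\xi^2)^{-1/2}$ by (2.3). Also $\Gamma_i\le\sup U_0\le2/\varepsilon$.
- If $i$ lies in exactly one of $S,S'$, we may replace $V_b$ by its even part, because $U_0$ is even. This gives $\Gamma_i\le B(\xi):=\big(\frac{1+b}{1+b-b\xi^2}\big)^{1/2}$.
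- If $i\notin S\cup S'$, then (2.4) gives
$$\Gamma_i=Q(\xi):=\frac{1+b}{\sqrt{(1+b)^2-b^2\xi^2}}\;T\Big(\frac{\xi}{1+b-b\xi^2}\Big).$$

These bounds are at least $1$ and are nondecreasing in $\xi$. For $z>0$ define
$$H(r,\xi,z)=z^{-2\alpha}\Big[\alpha^2z^2\frac{yT(r)}{\sqrt{1-\xi^2}}+2\alpha(1-\alpha)\,zyB(\xi)+(1-\alpha)^2Q(\xi)\Big],$$
$$H_1(r)=\min_{z>0}H(r,r^d,z),\qquad H_0(r)=\min\{H(r,0,1),\,H_1(r)\}.$$
The minimizing $z$ stays in a compact subset of $(0,\infty)$. Both functions extend continuously to $r=1$, and
$$H_1(1)=(2\alpha/\sqrt d)^\alpha\big((1-\alpha)Q(1)\big)^{1-\alpha}.$$

On $\mathcal N_j$ we have $r>r_l$. Cut this range into bands on which $y$ varies by a factor $1+1/n$, until $y$ first falls below $\varepsilon/(2\sqrt d)$. Let the rest be one last band. There are $O(n^2)$ bands.

On an ordinary band, use Lemma 6.1 at the lower end and the bounds for $\Gamma_i$ at the upper end. Moving the bound of Lemma 6.1 to the upper end costs only a constant factor. On the last band, evaluate everything at the lower end. This costs $e^{o(n)}$, since there $(1-\xi^2)^{-1/2}\ge2/\varepsilon$, and $B,Q$ are continuous at $1$.

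The bound of Lemma 6.1 is $C/y$ times a product over all rows, with factors $yT(r)$, $y$ and $1$ for the three kinds of rows. On a segment $A_0$ we may insert the factor $z^{|S\cap A_0|+|S'\cap A_0|-2\alpha|A_0|}$, which is bounded above and below under $\mu$. We then average over unconditioned $S$ and $S'$. Each row up to $\lfloor s_ln\rfloor$ gives $H_1(r)$, and each later row gives at most $H_0(r)$. So the left side of (3.4) is at most
$$e^{n(L_l+2\gamma_0+o(1))}\max_{r_l\le r\le1}\frac{H_1(r)^{s_ln}H_0(r)^{(1-s_l)n}}{\max\{y,\varepsilon\}}.$$

If $y\ge1/n$, the denominator is harmless. If $y<1/n$, then $H_0\le H_1=H_1(1)+o(1)$. Hence (3.4) holds for small $\gamma_0$ and $\gamma$, provided that
$$L_l<\min_{r_l\le r\le1}\big\{-s_l\log H_1(r)-(1-s_l)\log H_0(r)\big\}\qquad\text{for all }l,\tag{6.2}$$
$$0<c<-\log H_1(1)-L_N.\tag{6.3}$$

*Step 3: all $d\ge3$.* Take $\alpha=1/2$, $b=1$ and $\xi_l=r_l^3$, with $s_l,r_l$ as in the table below. Since $H$ increases with $\xi$, it suffices to check (6.2) for $d=3$. Put $\Sigma=1+r^2+r^4$. Then
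$$2H_1(r)=\big(T(r)Q(r^3)/\sqrt\Sigma\,\big)^{1/2}+yB(r^3).$$

The functions $T$, $Q$ and $\Sigma$ increase, while $yB(r^3)=\big(\frac{1-r^2}{1-r^6/2}\big)^{1/2}$ decreases. We bound each of them at the appropriate endpoint of the seven intervals determined by
$$0.7,\quad0.75,\quad0.8,\quad0.85,\quad0.9,\quad0.95,\quad0.98,\quad1 .$$
The resulting upper bounds for $2H_1$ are
$$1.91,\quad1.89,\quad1.88,\quad1.87,\quad1.88,\quad1.85,\quad1.92 .$$
So $-\log H_0\ge-\log H_1>0.04$ on $[0.7,1]$.

On $[0.45,0.7]$ we take $z=1$, which gives
$$4H_1\le f_1:=T(r)/\sqrt\Sigma+2yB(r^3)+Q(r^3),\qquad4H_0\le f_0:=yT(r)+2y+1 .$$
Both functions decrease on this interval. Indeed, $f_0'=2/\pi-(T+2)r/y<0$. The three terms of $f_1$ have derivatives at most
$$0.68-0.98r,\qquad-2.2r+3r^5,\qquad1.8r^2.$$
For the first bound we used $T/\sqrt\Sigma\ge0.98$ and $\Sigma'/(2\Sigma)\ge r$. For the second we used $y\le0.9$ and $yB^3\le1$. For the third, $Q$ is convex by (2.2), so on $[0,0.343]$ we have $Q'\le(Q(0.512)-Q(0.343))/0.169<0.6$. The sum of the three bounds is convex and is negative at $0.45$ and at $0.7$.

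It remains to evaluate at $r_l$. In the table, $\Lambda_l$ and $L_l$ are rounded up, and the last three columns are lower bounds. The last column combines the preceding two with weights $s_l$ and $1-s_l$.

| $l$ | $s_l$ | $r_l$ | $\Lambda_l$ | $L_l$ | $-\log\frac{f_1(r_l)}4$ | $-\log\frac{f_0(r_l)}4$ | weighted sum |
|---|---|---|---|---|---|---|---|
| 1 | 0.4 | 0.45 | 0.0197 | 0.0079 | 0.0041 | 0.0139 | 0.0099 |
| 2 | 0.7 | 0.50 | 0.0301 | 0.0170 | 0.0138 | 0.0286 | 0.0182 |
| 3 | 0.9 | 0.55 | 0.0455 | 0.0261 | 0.0251 | 0.0472 | 0.0273 |
| 4 | 1 | 0.60 | 0.0687 | 0.0329 | 0.0379 | 0.0704 | 0.0379 |

Thus (6.2) holds. Since $Q(1)=4/\sqrt3$, we have $H_1(1)=(4/(3d))^{1/4}$ for every $d$. So (6.3) allows $c=\frac14\log\frac{3d}4-0.033$.

*Step 4: large $d$.* Take $\alpha=\sqrt d/(1+\sqrt d)$, $b=0$ and a single segment, with $r_1=0.8$ and $\xi_1=0.8^d$. Then $L_1=O(0.8^d)$ and $H_1(1)=1/\beta$. With $z=1$,
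$$H_1(r)\le T(r)\,(1+r^2+\dots+r^{2d-2})^{-1/2}+2(1-\alpha).$$
By Dini's theorem, the right side converges uniformly to $yT(r)$ as $d\to\infty$. On $[0.8,1]$ we have $yT(r)\le0.96$. So (6.2) holds for large $d$, and (6.3) allows $c=\log\beta-O(0.8^d)$.

Finally, take $c_m$ slightly below the best value of $c$ obtained in Steps 3 and 4. The gap absorbs all powers of $n$. □

*Proof of Theorem 6.1.* The upper bounds are contained in Theorem 5.2. We show that w.h.p.
$$\rho_{\max}\ge\frac1{2n^3\bar\delta}.\tag{6.4}$$
Both lower bounds follow from this, by Lemma 6.2 and because w.h.p. $\kappa_3\le n^{O(1)}/\bar\delta$ by (5.1).

*Step 1: the best approximate solution is nondegenerate.* By (6.1),
$$2c_m-\log\beta\ge\log\frac{\sqrt{3d}}{1+\sqrt d}-0.068>0.02 .$$
Put $M=e^{\sqrt n}$, and sum the bound of Lemma 5.1(ii) over $\varepsilon=2^{-l}e^{-c_mn}$, $l\ge0$. The sum tends to $0$. Choose a $\bar\delta$-solution $(S,\mathbf u)$ as a measurable function of $\mathcal A_1$. By Theorem 5.2 and Lemma 6.2, w.h.p.
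$$0<\bar\delta\le e^{-c_mn},\qquad\sigma^2\ge\sigma\nu>M\bar\delta\quad\text{at }\mathbf u.\tag{6.5}$$
In particular, $u_i\ge\nu$ for $i\in S$ and $G_j(\mathbf u)\ge\nu$ for $j\notin S$.

*Step 2: a solution of the homogenized problem.* Put
$$\bar F(\mathbf u,t)=\sum_{h=1}^{m-1}t^{h-1}\mathcal A_h\mathbf u^{m-h}+t^d\mathbf q .$$
Let $\mathcal T(\Theta)$ be the closed set of all $t\in\mathbb R$ for which some $\mathbf w\ge\mathbf 0$ with $\mathbf 1^\top\mathbf w=1$ satisfies $\bar F(\mathbf w,t)\ge\mathbf 0$ and $\mathbf w^\top\bar F(\mathbf w,t)=0$. If such a $t$ is positive, then $\mathbf w/t$ solves PCP$(\Theta,\mathbf q)$, and so
$$\rho_{\max}\ge1/(nt).\tag{6.6}$$

For $\mathbf v$ tangent to $\mathbb S_S$ at $\mathbf u$, let $\Psi(\mathbf v,t)=\bar F_S(\mathbf u+\mathbf v,t)$. Its derivative at the origin is $\mathcal L(\mathbf v,t)=J(\mathbf u)\mathbf v+t\mathbf a$, where $\mathbf a=(\mathcal A_2\mathbf u^{d-1})_S$. Given $\mathcal A_1$, the vector $\mathbf a$ is standard Gaussian. So w.h.p. its distance from the range of $J(\mathbf u)$, which is a hyperplane, is at least $1/n$.

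On this event and $\mathcal E$, every $(\mathbf v,t)$ with $\|\mathcal L(\mathbf v,t)\|\le2\bar\delta$ satisfies
$$|t|\le2n\bar\delta,\qquad\|\mathbf v\|\le n^{O(1)}\bar\delta/\sigma .$$
By (6.5), the Taylor remainder of $\Psi$ is then at most $n^{O(1)}\bar\delta/M\le\bar\delta$. Lemma 2.2, with radius $2\bar\delta$, gives a zero $(\mathbf v,t)$ of $\Psi$ obeying these bounds.

Again by (6.5), $\|\mathbf v\|+|t|\le n^{O(1)}\nu/M$. Hence $u_i+v_i>0$ for $i\in S$, and $\bar F_j(\mathbf u+\mathbf v,t)>0$ for $j\notin S$. Dividing by $\mathbf 1^\top(\mathbf u+\mathbf v)\ge1$, we conclude that w.h.p.
$$0<\operatorname{dist}(0,\mathcal T(\Theta))\le2n\bar\delta.\tag{6.7}$$
The distance is positive because $\mathcal A_1$ is an $R_0$-tensor.

*Step 3: the sign of $t$.* The point of $\mathcal T(\Theta)$ just found may be negative. To find a positive one, we show that the law of $\mathcal T(\Theta)$ is almost invariant under small translations.

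The map $\bar F(\mathbf w,t+s\mathbf 1^\top\mathbf w)$ has the same form as $\bar F$, with the same $\mathbf q$ and the tuple $\Theta^s$ given by
$$\mathcal A_h^s=\sum_{l=h}^m\binom{l-1}{h-1}s^{l-h}\,\mathcal A_l\otimes\mathbf 1^{\otimes(l-h)},\qquad\mathcal A_m:=\mathbf q .$$
Thus $\mathcal T(\Theta^s)=\mathcal T(\Theta)-s$.

Let $0\le s\le s_*:=e^{-\sqrt n}$. The affine map $\Theta\mapsto\Theta^s$ acts in dimension $n^{O(1)}$, and its coefficients differ from those of the identity by at most $n^{O(1)}s_*$. By the formula for the relative entropy of Gaussian laws and Pinsker's inequality, the laws of $\Theta^s$ and $\Theta$ are at total variation distance $o(1)$, uniformly in $s$.

Call a closed set $\mathcal T$ *exceptional* if $\Delta=\operatorname{dist}(0,\mathcal T)$ satisfies $0<\Delta\le s_*/n$ and $\mathcal T\cap(0,n\Delta]=\emptyset$. Fix any closed set $\mathcal T$. If $\mathcal T-s$ is exceptional, then $s$ lies in a component $(a,a')$ of $\mathbb R\setminus\mathcal T$ with
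$$s-a\le\min\{a'-a,\ s_*\}/n .$$
The components contained in $[0,s_*]$ contribute at most $s_*/n$ to the measure of such $s$. At most two other components meet $[0,s_*]$, and each contributes at most $s_*/n$.

Averaging over $s\in[0,s_*]$, we see that $\mathcal T(\Theta)$ is exceptional with probability at most $3/n+o(1)$. By (6.5) and (6.7), w.h.p. $\mathcal T(\Theta)$ therefore contains some $t$ with $0<t\le2n^2\bar\delta$. Now (6.6) gives (6.4). □

**Remark 6.1.** Under the assumptions of Theorem 6.1, every valid upper bound for the solution set is w.h.p. exponentially large, and none improves on $\kappa_3$ by more than a polynomial factor. The attainability statement concerns $\kappa_3$; we do not claim it for $\kappa_2$.

**Remark 6.2.** For $m\ge4$, Lemma 6.2 and (5.1) give $\pi(\mathcal A_1)\le\delta(\mathcal A_1)\le e^{-c_mn}$ w.h.p. So a Gaussian tensor of such an order has the $R_0$ property, but only with an exponentially small margin.

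## 7. Conclusion

We have compared a priori bounds for the PCP with the actual solutions of Gaussian problems. For every $m\ge2$ and $\mathbf q=q_0\mathbf 1>\mathbf 0$, w.h.p. the smallest nonzero solution has order $n^{-1/2}$, and $\omega_2$ is correct up to a constant factor. For every $m\ge4$ and deterministic $\mathbf q$ with $\|\mathbf q\|_\infty\le n$, w.h.p. the largest solution is exponentially large, and $\kappa_3$ is correct up to a polynomial factor.

Two questions remain. For $m=3$ we have proved only the upper estimate of Theorem 5.2 for the largest solution. For fixed $m\ge4$ the exponential rate lies between $c_m$ and $\log\beta$, and its exact value is not determined.

## References

1. J. He, S.-L. Wu, D. Luo, Q. Zeng, Some bounds of solutions to the polynomial complementarity problem, *J. Ind. Manag. Optim.*, **22** (2026), 2683–2696.
2. M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
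3. Y. S. Song, L. Q. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
4. L. Y. Ling, H. J. He, C. Ling, On error bounds of polynomial complementarity problems with structured tensors, *Optimization*, **67** (2018), 341–358.
5. T. T. Shang, G. J. Tang, Structured tensor tuples to polynomial complementarity problems, *J. Glob. Optim.*, **86** (2023), 867–883.
6. X. L. Li, T. T. Shang, G. J. Tang, Lower bounds of the solution set of the polynomial complementarity problem, *Optim. Lett.*, **18** (2024), 497–511.
7. X. L. Li, G. J. Tang, The bounds of solutions to polynomial complementarity problems, *J. Optim. Theory Appl.*, **203** (2024), 2560–2591.
8. Y. Xu, G. Y. Ni, M. S. Zhang, Bounds of the solution set to the polynomial complementarity problem, *J. Optim. Theory Appl.*, **203** (2024), 146–164.
9. Y. Xu, Z. H. Huang, Bounds of the solution set of the tensor complementarity problem, *Optim. Lett.*, **15** (2021), 2701–2718.
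10. F. Cucker, T. Krick, G. Malajovich, M. Wschebor, A numerical algorithm for zero counting. III: Randomization and condition, arXiv:1007.1597.
11. A. A. Ergür, G. Paouris, J. M. Rojas, Probabilistic condition number estimates for real polynomial systems I: A broader family of distributions, arXiv:1611.01246.
12. M. Wschebor, On the Kostlan–Shub–Smale model for random polynomial systems. Variance of the number of roots, *J. Complexity*, **21** (2005), 773–789.
13. E. Subag, Concentration for the zero set of large random polynomial systems, arXiv:2303.11924.
14. A. McLennan, J. Berg, Asymptotic expected number of Nash equilibria of two-player normal form games, *Games Econom. Behav.*, **51** (2005), 264–295.
15. J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.
16. V. Ros, F. Roy, G. Biroli, G. Bunin, A. M. Turner, Generalized Lotka–Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, *Phys. Rev. Lett.*, **130** (2023), 257401.
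17. B. Lacroix-A-Chez-Toine, P. Le Doussal, V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.
18. M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II, Springer, 2011.
19. S. Wen, C. E. Häggblom, X. Yang, Universality of smallest singular values of random row submatrices and phase retrieval problems, arXiv:2611.06736.
20. A. Frieze, R. Kannan, Quick approximation to matrices and applications, *Combinatorica*, **19** (1999), 175–220.
21. D. Achlioptas, Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, *J. Amer. Math. Soc.*, **17** (2004), 947–973.
22. M. Abramowitz, I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.
23. B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.
24. R. Tomioka, T. Suzuki, Spectral norm of random tensors, arXiv:1407.1870.
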